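# The Resolution Limit of Additive Continuous-time System Identification for Generic Clusters of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive model can describe a resonant system with fewer parameters than an unfactored transfer function. This paper determines what the saving is worth when the poles of $K$ oscillatory modes form a cluster of generic shape and width $\Delta\to0$. We consider single-input single-output systems with submodels of relative degree one or two, white Gaussian output noise, and a persistently exciting input of bounded power, in open or closed loop. If $s$ parameters are saved, the optimal normalized error from $N$ samples is of order $N^{-1/2}\Delta^{-(2K-1-\lfloor s/2\rfloor)}$. The output-error estimator attains this order as soon as the modes can be resolved at all. For modal models with even $K$, resolution takes $N\gg\Delta^{-3K}$ samples, against $N\gg\Delta^{-(4K-2)}$ for unfactored models. For odd $K$ the exponent is $3K-1$ or $3K+1$, according to an algebraic test. The gain has a price: for odd $K\ge3$ and an open set of modal systems, the number of false local minima of the cost grows faster than exponentially in $K$.

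## 1. Introduction

Models of flexible structures are often identified in order to read off their modes. This is hardest when several resonances overlap, since very different sets of poles and gains then produce almost the same output. The practical question is how much data is needed to tell such modes apart.

Additive models write the system as a sum of low-order transfer functions, each with its own relative degree. González, Classens, Rojas, Welsh and Oomen [1] proposed a refined instrumental variable method for these models and studied its consistency; see also [2,3]. Their simulations show smaller errors than those of unfactored estimators, which they attribute to parsimony. The parsimony principle [4] orders the asymptotic covariances of nested model structures, and efficiency results such as [5] express these covariances for a fixed system. Neither gives the size of the gain in terms of the pole spacing, or the data length at which the modes become distinguishable. A modal model has $3K$ parameters instead of $4K-1$, which suggests only a modest improvement.

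The closest quantitative results come from spectral estimation. Prior knowledge lowers the Cramér–Rao bounds of overlapping peaks [6]. For $K$ sources on a line, clustered at spacing $\Delta$, the noise is amplified by $\Delta^{-(2K-1)}$ [7], and positivity of the amplitudes does not improve this exponent [8]. For two sources, a phase difference improves resolvability, whereas in-phase sources keep the classical exponents [9]. In a modal model all amplitudes are real, so these results also suggest that the exponent cannot change.

We show that it does change. The reason is that poles vary in damping as well as in frequency, and therefore do not generically lie on a line. For a fixed number $K$ of modes, submodels of relative degree one or two, and the assumptions of Section 2, the contributions are the following.

- **C1** We determine how many complex moments identify a generic cluster within a given additive structure. Every two parameters saved remove one of the $2K$ moments needed by Prony's method for local identification. At most one further moment gives global identification.
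- **C2** We derive the optimal error rate and the sharp data-length threshold for generic clusters, in open and closed loop. The squared error improves on the unfactored limit by the factor $\Delta^{2\lfloor s/2\rfloor}$, where $s$ is the number of parameters saved. The lower bounds hold for every causal experiment of bounded input power.
- **C3** For modal models with $K=2L+1\ge3$, we construct an open set of systems whose output-error cost has, given enough data, at least $2\cdot5\cdots(3L-1)$ strict local minima, counted up to relabeling. In open loop, each one attracts the iteration of [1] in its form without interpolation error.

Section 2 gives the setup. Section 3 solves the underlying moment problem, and Section 4 derives the resolution limit and the false minima. Examples and conclusions follow in Sections 5 and 6. Two technical lemmas are proved in the Appendix.

## 2. System and Model Setup

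Let $p$ be the derivative operator, and consider the system with $K$ oscillatory modes
$$
G(p)=\sum_{j=1}^K\frac1{2\mathrm i}\left(\frac{w_j}{p-\lambda_j}-\frac{\bar w_j}{p-\bar\lambda_j}\right)
=\sum_{j=1}^K\frac{p\operatorname{Im}w_j-\operatorname{Im}(w_j\bar\lambda_j)}{p^2-2p\operatorname{Re}\lambda_j+|\lambda_j|^2}. \tag{1}
$$
An *additive structure* partitions the modes into submodels and assigns relative degree one or two to each. Relative degree one imposes no constraint. Relative degree two imposes $\operatorname{Im}\sum_{j\in I}w_j=0$ on the modes $I$ of that submodel. The admissible weights form a real vector space $\mathcal W$ with $\mathbb R^K\subseteq\mathcal W\subseteq\mathbb C^K$.

The associated *unfactored structure* has a single submodel with the same overall relative degree. Its weight space is $\mathcal W_{\rm u}=\{w:\operatorname{Im}\sum_jw_j=0\}$ if all submodels have relative degree two, and $\mathcal W_{\rm u}=\mathbb C^K$ otherwise. Define
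$$
s=\dim\mathcal W_{\rm u}-\dim\mathcal W,\qquad \rho=2K-1-\lfloor s/2\rfloor . \tag{2}
$$
All dimensions are real. The main example is the *modal structure*, a sum of $K$ second-order submodels without zeros, which is used in all the experiments of [1]. It has $\mathcal W=\mathbb R^K$, $s=K-1$ and $\rho=\lfloor3K/2\rfloor$, and the DC gain of mode $j$ has the sign of $w_j$.

The poles form a cluster,
$$
\lambda_j=\lambda_0+\Delta z_j,\qquad \theta=(w,z)\in\Theta:=\mathcal W\times\mathbb C^K,\qquad d:=\dim\Theta .
$$
We call the $z_j$ nodes. The true value $\theta^*$ is fixed, while $\Delta=\Delta_N\to0$ as the sample size $N$ grows. Errors are measured by
$$
\operatorname{dist}(\theta,\theta')=\min_\pi|\theta-\pi\theta'|,
$$
where $\pi$ ranges over the permutations of the modes. An estimator *resolves* the cluster if this error tends to zero in probability. In other words, the weights are found up to $o(1)$ and the poles up to $o(\Delta)$.

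The system starts at rest, and its input is held constant between the instants $t_k=kh$, $k\ge0$. With $q$ the forward shift, the measurements for $k=1,\dots,N$ are
$$
y(t_k)=x_{\theta^*}(t_k)+v(t_k),\qquad x_\theta=\operatorname{Im}\sum_{j=1}^Kw_jH_{\lambda_j}(q)u,\qquad H_\lambda(q)=\frac{e^{\lambda h}-1}{\lambda(q-e^{\lambda h})}.
$$
We write $\langle f,g\rangle=\frac1N\sum_{k=1}^Nf(t_k)g(t_k)$ and $\|f\|^2=\langle f,\bar f\rangle$.

**Assumption 1 (Noise and causality).** The $v(t_k)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. The input $u(t_k)$ is a function of $y(t_1),\dots,y(t_k)$ and of an external signal independent of $v$. Neither this function nor the law of the external signal depends on $\theta$. In open loop, the outputs are not used.

**Assumption 2 (Bounded input power).** The quantity $\frac1N\sum_{k=0}^{N-1}\mathbb E\,u(t_k)^2$ is bounded in $N$.

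**Assumption 3 (Persistency of excitation).** There is a finite measure $\Phi$ on the unit circle, with at least $4K$ support points, such that $\langle q^{-k}u,q^{-l}u\rangle\to\int e^{\mathrm i\omega(k-l)}\,\mathrm d\Phi$ in probability for all $k,l\ge1$.

**Assumption 4 (Stability and sampling rate).** The center $\lambda_0$ is interior to a known closed rectangle $\mathcal D\subset\{\lambda:\operatorname{Re}\lambda<0,\ 0<\operatorname{Im}\lambda<\pi/h\}$.

The *output-error estimator* $\hat\theta$ is any measurable choice whose cost
$$
V(\theta)=\|y-x_\theta\|^2
$$
is within $1/N$ of the infimum over all $w\in\mathcal W$ and all poles in $\mathcal D$. It uses no knowledge of $\lambda_0$ or $\Delta$, and no bound on the weights.

**Remark 1.** The positive constants $c$ and $C$ may depend on the structure, $\theta^*$, $\lambda_0$, $\mathcal D$, $h$, $\sigma$ and the experiment. They do not depend on $N$ or $\Delta$.

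## 3. Moment Conditions for Additive Continuous-time System Identification

This section relates the output to the moments of the cluster, and then finds how many moments determine it.

### 3.1 Moments of a cluster

Define
$$
m_k(\theta)=\sum_{j=1}^Kw_jz_j^k,\qquad M_n=(m_0,\dots,m_n).
$$
Let $\Gamma$ be the boundary of a slightly larger rectangle around $\mathcal D$, still inside the half-strip of Assumption 4. For a continuous function $a$ on $\Gamma$, put
$$
X[a]=\operatorname{Im}\frac1{2\pi\mathrm i}\oint_\Gamma a(\zeta)H_\zeta(q)u\,\mathrm d\zeta,\qquad \|a\|_\Gamma=\max_\Gamma|a| .
$$
Let $a_\theta(\zeta)=\sum_jw_j/(\zeta-\lambda_j)$. Whenever the poles are in $\mathcal D$, Cauchy's formula gives
$$
x_\theta=X[a_\theta],\qquad \Delta^km_k(\theta)=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-\lambda_0)^ka_\theta(\zeta)\,\mathrm d\zeta . \tag{3}
$$
A finite geometric expansion gives, for every $n$,
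$$
a_\theta(\zeta)=\sum_{k=0}^{n-1}\frac{\Delta^km_k(\theta)}{(\zeta-\lambda_0)^{k+1}}+\Delta^nr_{n,\theta}(\zeta),\qquad
r_{n,\theta}(\zeta)=\sum_{j=1}^K\frac{w_jz_j^n}{(\zeta-\lambda_0)^n(\zeta-\lambda_j)}. \tag{4}
$$
For $\theta$ in a bounded set and small $\Delta$, the remainder $r_{n,\theta}$ and each of its derivatives in $\theta$ are uniformly bounded on $\Gamma$. The $k$th moment thus enters the data with strength $\Delta^k$.

### 3.2 Generic identifiability from moments

Call $\theta\in\Theta$ a *twin* of $\theta^*$ if $M_\rho(\theta)=M_\rho(\theta^*)$ and $\operatorname{dist}(\theta,\theta^*)>0$. Set
$$
\rho^*=\begin{cases}\rho+1&\text{if }\theta^*\text{ has a twin},\\ \rho&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *There is an open set $\Theta_0\subseteq\Theta$, whose complement has Lebesgue measure zero, such that the following statements hold for each $\theta^*\in\Theta_0$.*

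1. *The Jacobian $M_\rho'(\theta^*)$ is injective, and $M_{\rho-1}$ is constant along a smooth curve in $\Theta$ that passes through $\theta^*$ with nonzero velocity.*
2. *If $\theta\in\Theta$ and $M_{\rho^*}(\theta)=M_{\rho^*}(\theta^*)$, then $\operatorname{dist}(\theta,\theta^*)=0$. Moreover, $\rho^*=\rho$ when $s$ is odd or zero.*
3. *There are a neighborhood $\mathcal U$ of $\theta^*$ and constants $c,C$ such that, for all $\theta'\in\mathcal U$ and all $\theta\in\Theta$,*
$$
|M_{\rho^*}(\theta)-M_{\rho^*}(\theta')|\le c\quad\Longrightarrow\quad\operatorname{dist}(\theta,\theta')\le C|M_\rho(\theta)-M_\rho(\theta')| .
$$

The proof of Statement 2 adapts the tangency argument of Chiantini and Ciliberto [10], and Statement 3 uses the non-properness set of a polynomial map [11]. We need the following facts about semialgebraic sets and maps [12].

- Sets defined by polynomial conditions and quantifiers are semialgebraic. A semialgebraic subset of $\mathbb R^d$ has dimension $d$ exactly when it has an interior point.
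- A nonempty set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$. Semialgebraic maps do not increase dimension, and injective ones preserve it.
- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

Each part of the proof excludes finitely many semialgebraic sets of dimension less than $d$. The set $\Theta_0$ is the complement of their closures.

*Proof of Statement 1.* The map $M_n$ takes values in $\mathbb M_n=\mathbb R\times\mathbb C^n$ if all submodels have relative degree two, and in $\mathbb M_n=\mathbb C^{n+1}$ otherwise. In both cases
$$
d_n:=\dim\mathbb M_n=d+s-2(2K-1-n).
$$
Hence $d_{\rho-1}<d$, while $d_\rho-d$ is $0$ for even $s$ and $1$ for odd $s$.

Identify the dual of $\mathbb M_n$ with the space $\mathcal P_n$ of complex polynomials $f$ of degree at most $n$, where $f(0)$ is required to be real in the first case. The value of $f$ on $M_n(\theta)$ is $\operatorname{Re}\sum_jw_jf(z_j)$. If all weights are nonzero, then $f$ annihilates the range of $M_n'(\theta)$ exactly when
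$$
f'(z_j)=0\qquad(j=1,\dots,K), \tag{5}
$$
$$
\operatorname{Re}\sum_{j=1}^K\alpha_jf(z_j)=0\qquad(\alpha\in\mathcal W). \tag{6}
$$
No nonzero constant in $\mathcal P_n$ satisfies (6), because $\alpha\mapsto\sum_j\alpha_j$ maps $\mathcal W$ onto $\mathbb M_0$.

For distinct nodes and $n\ge K-1$, Lagrange interpolation shows that (6) consists of $\dim\mathcal W=d-2K$ independent conditions on $f$. Requiring $f(0)$ to be real does not affect this, since imaginary constants satisfy (6) in that case.

Take $n=\rho$, which is at least $K-1$. Let $\mathcal V(z)$ be the solution space of (5)–(6). Let $\kappa$ be its smallest dimension over all $z$ with distinct entries. This minimum is attained on an open set $\mathcal O$. We claim that $\kappa\le d_\rho-d$, and may suppose $\kappa>0$. Then
$$
\mathcal I=\{(z,f):z\in\mathcal O,\ f\in\mathcal V(z)\setminus\{0\}\}
$$
is a smooth manifold of dimension $2K+\kappa$. The projection $(z,f)\mapsto f$ has finite fibers, since a nonconstant polynomial has finitely many critical points. By the constant rank theorem, it is an immersion at any point where its rank is maximal.

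Differentiate (6) along a tangent vector $(\dot z,\dot f)$ at such a point. The terms containing $\dot z$ vanish by (5), so $\dot f$ itself satisfies (6). Therefore
$$
2K+\kappa\le d_\rho-(d-2K),
$$
which proves the claim.

It follows that $M_\rho'$ has rank $d_\rho-\kappa\ge d$ somewhere. It is thus injective outside the zero set of a nonzero polynomial, which we exclude. We also exclude the points where the rank of $M_{\rho-1}'$ is not maximal. Since $d_{\rho-1}<d$, the constant rank theorem gives the required curve. $\square$

Note that if $M_n'(\theta)$ is injective, then $\theta$ has nonzero weights and distinct nodes. Otherwise one could move a node of zero weight, or transfer real weight between equal nodes, without changing any moment.

*Proof of Statement 2.* Let $n\in\{\rho,\rho+1\}$ satisfy $d_n>d$. Consider the set of $\theta$ for which some $\theta'\in\Theta$ has $M_n(\theta')=M_n(\theta)$ and $\operatorname{dist}(\theta,\theta')>0$. Suppose that it has dimension $d$. We can then select $\theta'=\psi(\theta)$, with $\psi$ of class $C^1$, on an open set where $M_n'$ is injective. Differentiation gives
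$$
M_n'(\theta')\,\psi'(\theta)=M_n'(\theta).
$$
Both Jacobians therefore have rank $d$ and the same range. In particular, both points have nonzero weights and distinct nodes.

Since $d_n>d$, some nonzero $f\in\mathcal P_n$ annihilates this range, and $f$ is not constant. By (5), all nodes of both points are zeros of $f'$. Hence the measure
$$
\sum_jw_j\delta_{z_j}-\sum_jw_j'\delta_{z_j'} \tag{7}
$$
has at most $n-1$ atoms. Its moments of orders $0,\dots,n$ vanish, so it is zero by the Vandermonde determinant. This contradicts $\operatorname{dist}(\theta,\theta')>0$. The set thus has dimension less than $d$, and we exclude it.

This covers $n=\rho+1$ for every $s$, and $n=\rho$ for odd $s$. If $s=0$, then $\rho=2K-1$ and (7) has at most $2K$ atoms, so twins are ruled out directly. When $\theta^*$ has no twin, the first assertion holds by definition. $\square$

*Proof of Statement 3.* We first exclude competitors that escape to infinity. For $n\in\{\rho,\rho+1\}$, the set
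$$
\mathcal G_n=\Big\{\Big(\theta/\sqrt{1+|\theta|^2},\,M_n(\theta)\Big):\theta\in\Theta\Big\}
$$
is semialgebraic of dimension $d$. Let $\mathcal E_n$ be the projection of $\overline{\mathcal G_n}\setminus\mathcal G_n$ onto the second factor. It has dimension less than $d$, and it contains every finite limit of $M_n(\theta_l)$ with $|\theta_l|\to\infty$. The map $M_n$ is locally injective on a dense open set, so $M_n^{-1}(\mathcal E_n)$ has no interior point. We exclude these two preimages. We also exclude those subspaces $\{\theta\in\Theta:\pi\theta\in\Theta\}$ that are proper.

Now suppose $M_{\rho^*}(\theta_l)\to M_{\rho^*}(\theta^*)$. The sequence $\theta_l$ is bounded. By Statement 2, each limit point has the form $\pi\theta^*\in\Theta$, and by the last exclusion $\pi$ maps $\Theta$ onto itself.

By Statement 1, $M_\rho$ has a Lipschitz inverse on a ball around $\theta^*$. By the preceding paragraph, there is $c>0$ such that $|M_{\rho^*}(\theta)-M_{\rho^*}(\theta^*)|\le2c$ places a permutation of $\theta$ in that ball. Choose $\mathcal U$ inside the ball so that $|M_{\rho^*}(\theta')-M_{\rho^*}(\theta^*)|\le c$ on $\mathcal U$. The result follows because moments are invariant under permutations. $\square$

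## 4. Additive System Identification: The Resolution Limit

This section turns Theorem 1 into matching statistical bounds, and then studies the effect of twins on the cost function.

### 4.1 Optimal accuracy and data length

For two parameter values and an error level $\delta$, define the two-point risk
$$
\mathcal R_N(\theta^*,\theta',\delta)=\inf_{\tilde\theta}\ \max_{\theta\in\{\theta^*,\theta'\}}\mathbb P_\theta\{\operatorname{dist}(\tilde\theta,\theta)\ge\delta\}.
$$
The infimum is over all estimators, including those that know $\lambda_0$ and $\Delta$.

**Theorem 2.** *Let $\theta^*\in\Theta_0$ and $\Delta\to0$, and suppose Assumptions 1 to 4 hold. Then the following statements are true.*

1. *If $N\Delta^{2\rho^*}\to\infty$, the output-error estimator resolves the cluster, and*
$$
\operatorname{dist}(\hat\theta,\theta^*)=O_P\big(N^{-1/2}\Delta^{-\rho}\big).
$$
*The same rate holds along any sequence of true parameters in $\mathcal U$ for which the assumptions hold.*
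2. *This rate is optimal. There are $c>0$ and $\theta_N\in\mathcal U$ such that, for all large $N$,*
$$
\mathcal R_N\big(\theta^*,\theta_N,\,c\min\{1,N^{-1/2}\Delta^{-\rho}\}\big)\ge c. \tag{8}
$$
3. *The condition on $N$ is sharp. If $N\Delta^{2\rho^*}$ is bounded, there are a fixed $\theta'\in\Theta$ and $c>0$ with $\mathcal R_N(\theta^*,\theta',c)\ge c$ for all large $N$.*
4. *If $\theta_N$ may be taken near $\theta^*$ in the unfactored structure, then (8) holds with $2K-1$ in place of $\rho$.*

*Statements 2 to 4 do not require Assumption 3.*

**Remark 2.** For the modal structure with even $K$, we have $2\rho^*=2\rho=3K$. Generic clusters can then be resolved if $N\Delta^{3K}\to\infty$, and not if $N\Delta^{3K}$ stays bounded. At the same system, an estimator that must be valid for unfactored models needs $N\Delta^{4K-2}\to\infty$. No input design or feedback law of bounded power improves either exponent.

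*Proof of Statement 1.* Let $\theta'\in\mathcal U$ be the true parameter, and put $a=a_{\hat\theta}-a_{\theta'}$. This is a strictly proper rational function of degree at most $2K$ with poles in $\mathcal D$. The inequality $V(\hat\theta)\le V(\theta')+1/N$ reads
$$
\|X[a]\|^2\le2\langle X[a],v\rangle+1/N .
$$
By Lemma 1 in the Appendix, with probability tending to one,
$$
c^2\|a\|_\Gamma^2\le2\,\Xi_N\|a\|_\Gamma+1/N,\qquad \Xi_N=O_P(N^{-1/2}).
$$
Thus $\|a\|_\Gamma=O_P(N^{-1/2})$. By (3),
$$
|m_k(\hat\theta)-m_k(\theta')|=O_P(N^{-1/2}\Delta^{-k})\qquad(k=0,\dots,\rho^*).
$$
All these errors tend to zero, and Statement 3 of Theorem 1 gives the result. $\square$

*Proof of Statements 2 to 4.* We use moment matching, as in [7,13]. Let $\theta'$ range over a bounded set, with $M_{n-1}(\theta')=M_{n-1}(\theta^*)$. By (4),
$$
\|a_{\theta'}-a_{\theta^*}\|_\Gamma\le C\Delta^n|\theta'-\theta^*| .
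$$
The input rule is the same under both parameters. The chain rule for the Kullback–Leibler divergence and Statement 1 of Lemma 1 therefore give
$$
\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta'})=\frac N{2\sigma^2}\,\mathbb E_{\theta^*}\|X[a_{\theta'}-a_{\theta^*}]\|^2\le CN\Delta^{2n}|\theta'-\theta^*|^2 .
$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [14, Chapter 2]. Since $\operatorname{dist}$ satisfies the triangle inequality,
$$
\mathcal R_N\big(\theta^*,\theta',\tfrac12\operatorname{dist}(\theta^*,\theta')\big)\ge\tfrac14\exp\big(-CN\Delta^{2n}|\theta'-\theta^*|^2\big). \tag{9}
$$
For $\theta'$ near $\theta^*$ we have $\operatorname{dist}(\theta^*,\theta')=|\theta'-\theta^*|$, because the nodes of $\theta^*$ are distinct.

For Statement 2, take $n=\rho$. Choose $\theta'=\theta_N$ on the curve of Theorem 1, at a distance from $\theta^*$ equal to a small constant times $\min\{1,N^{-1/2}\Delta^{-\rho}\}$.

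For Statement 3, take $n=\rho^*$. Let $\theta'$ be a fixed nearby point of that curve if $\rho^*=\rho$, and a twin otherwise.

For Statement 4, regard $M_{2K-1}$ as a map on $\mathbb C^{2K}$. Its Jacobian at $\theta^*$ is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible. Varying $m_{2K-1}$ alone gives a curve through $\theta^*$ on which $M_{2K-2}$ is constant. Its weights stay in $\mathcal W_{\rm u}$ because $m_0$ is constant. Proceed as for Statement 2, with $n=2K-1$. $\square$

Other modes of the system do not change the attainable rate.

**Corollary 1.** *Suppose the $K$ modes of a modal system form several clusters with distinct centers in the interior of $\mathcal D$. Let cluster $i$ have $K_i\ge1$ modes, width $\Delta_i\to0$, a fixed parameter in the set $\Theta_0$ for $K_i$ modes, and exponents $\rho_i,\rho_i^*$. If Assumptions 1 to 4 hold and $N\Delta_i^{2\rho_i^*}\to\infty$ for every $i$, then the output-error estimator recovers cluster $i$ with error $O_P(N^{-1/2}\Delta_i^{-\rho_i})$.*

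*Proof.* As above, the difference $a$ between the estimated and true rational functions satisfies $\|a\|_\Gamma=O_P(N^{-1/2})$. Write $a=Q/P$, where $P$ is monic and its $2K$ roots are the true and estimated poles. By the maximum principle, $|Q|\le C\|a\|_\Gamma$ on $\mathcal D$.

Fix $r>0$ such that the discs of radius $3r$ about the centers are disjoint and lie in $\mathcal D$. About each center there is a circle, with radius in $[r,2r]$, at distance at least $r/(2K+2)$ from all estimated poles. For large $N$ it is at distance at least $r/2$ from all true poles. Hence $|a|\le C\|a\|_\Gamma$ on that circle.

Integrating over the circle as in (3), the $k$th normalized moment of the enclosed estimated modes differs from that of cluster $i$ by $O_P(N^{-1/2}\Delta_i^{-k})$. If fewer than $K_i$ estimated modes were enclosed, we could add modes of zero weight and apply Statement 3 of Theorem 1. With probability tending to one, this contradicts the fact that the true weights are nonzero. Since $\sum_iK_i=K$, each circle encloses exactly $K_i$ estimated modes, and the same statement gives the rate. $\square$

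### 4.2 False minima

Consider the modal structure, with submodels $G_j(p)=b_j/A_j(p)$ and $A_j(0)=1$. Let $\beta$ stack their coefficient vectors $\beta_j$. Put $e=y-x_\theta$ and $\hat\varphi=\partial x_\theta/\partial\beta$.

The open-loop method of [1] uses a regressor $\varphi$ whose $j$th block is built from $u$ and the residual output $e+G_ju$. Its $j$th filtered output equals $e+\varphi_j^\top\beta_j$. Extracting the diagonal blocks of the matrix update in [1] therefore gives
$$
\beta^+=\beta+\langle\hat\varphi,\varphi^\top\rangle^{-1}\langle\hat\varphi,e\rangle . \tag{10}
$$
We say that (10) is *without interpolation error* if the simulated signal $G_ju$ is filtered with its exact intersample behavior, so that only $e$ is held between samples. For an increment $\delta\beta$, the regressor then satisfies
$$
\varphi^\top\delta\beta=\hat\varphi^\top\delta\beta-\sum_{j=1}^K\frac{\delta A_j(p)}{A_j(p)}\,e . \tag{11}
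$$

**Theorem 3.** *Consider the modal structure with $K=2L+1\ge3$. There is a nonempty open set $\Theta_1\subset\Theta_0$ of parameters with positive weights on which $\rho^*=\rho+1$. If $\theta^*\in\Theta_1$, Assumptions 1 to 4 hold, $\Delta\to0$ and $N\Delta^{2\rho}\to\infty$, then the following statements hold with probability tending to one.*

1. *The cost $V$ has at least $\prod_{l=1}^L(3l-1)$ strict local minima whose pairwise values of $\operatorname{dist}$ are bounded away from zero. At least $(L+1)!$ of them have only positive DC gains.*
2. *In open loop, each of these minima is a locally attracting fixed point of the iteration (10) without interpolation error.*

*Proof of Statement 1.* Here $\rho=3L+1$ and $d_\rho=d$. Lemma 2 in the Appendix provides the stated numbers of points with a common value of $M_\rho$ and invertible Jacobians. By the inverse function theorem, they persist when that value is perturbed. Let $\Theta_1$ be the intersection of $\Theta_0$ with a small neighborhood of one of the positive points. Every $\theta^*\in\Theta_1$ has a twin.

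Fix $\theta^*\in\Theta_1$, and let $\theta^\circ$ be one of these solutions of $M_\rho(\theta)=M_\rho(\theta^*)$. It suffices to find a strict local minimum that converges to $\theta^\circ$ in probability.

Near $\theta^\circ$, use the coordinates $\mu=M_\rho(\theta)-M_\rho(\theta^*)$, ranging over a fixed closed ball about zero in $\mathbb R^d$. Let $S$ be the diagonal matrix that multiplies $\mu_k$ by $\Delta^k$. By (3) and (4),
$$
x_\theta-x_{\theta^*}=\Psi S\mu+\Delta^{\rho+1}g(\mu), \tag{12}
$$
where the row vector of signals $\Psi$ and the signal $g$ are defined by
$$
\Psi\mu=X\Big[\sum_{k=0}^\rho\mu_k(\zeta-\lambda_0)^{-k-1}\Big],\qquad g(\mu)=X[r_{\rho+1,\theta}-r_{\rho+1,\theta^*}] .
$$
The derivative of (12) in $\mu$ is $ZS$, with $Z=\Psi+\Delta^{\rho+1}g'S^{-1}$.

Since $\|S^{-1}\|=\Delta^{-\rho}$, every entry of $\Psi$, $g$, $g'$, $g''$, $(Z-\Psi)/\Delta$ and $Z'$ has the form $X[a]$ with $\|a\|_\Gamma\le C$. By Lemma 1, these signals have norms $O_P(1)$ and inner products with $v$ of order $O_P(N^{-1/2})$, uniformly on the ball. As $\rho+1\le2K$, the same lemma gives $\langle\Psi^\top,\Psi\rangle\succeq cI$ with probability tending to one. The matrices $\langle Z^\top,\Psi\rangle$ and $\langle Z^\top,Z\rangle$ differ from this one by $O_P(\Delta)$.

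The stationarity condition $\langle Z^\top,e\rangle=0$ is thus equivalent to
$$
\mu=T(\mu):=S^{-1}\langle Z^\top,\Psi\rangle^{-1}\big\langle Z^\top,\,v-\Delta^{\rho+1}g(\mu)\big\rangle . \tag{13}
$$
Put $\eta=\Delta^{\rho+1}+N^{-1/2}$, so that $\Delta^{-\rho}\eta\to0$. Both $T$ and $T'$ are $O_P(\Delta^{-\rho}\eta)$, uniformly on the ball. With probability tending to one, $T$ is a contraction of the ball into itself. Its fixed point tends to zero in probability.

At this fixed point, (13) gives $S\mu=O_P(\eta)$, and (12) gives
$$
\|e-v\|=O_P(\eta). \tag{14}
$$
Half the Hessian of $V$ there is
$$
\mathcal H=S\langle Z^\top,Z\rangle S-\Delta^{\rho+1}\langle g'',e\rangle=S\big[\langle Z^\top,Z\rangle+O_P(\Delta^{1-\rho}\eta)\big]S. \tag{15}
$$
It is positive definite with probability tending to one. $\square$

*Proof of Statement 2.* At a stationary point, the Jacobian of (10) is $I-R^{-1}\mathcal H$, provided that $R=\langle\hat\varphi,\varphi^\top\rangle$ is invertible. A change of coordinates transforms $R$ and $\mathcal H$ by the same congruence, so we may compute the eigenvalues in the coordinates $\mu$.

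From $A_j(p)=(1-p/\lambda_j)(1-p/\bar\lambda_j)$ and $\delta\lambda_j=\Delta\,\delta z_j$, we obtain
$$
-\frac{\delta A_j(p)}{A_j(p)}\,e=2\Delta\operatorname{Re}\Big[\delta z_j\big(\lambda_j^{-1}e+H_{\lambda_j}(q)e\big)\Big].
$$
Here $|\delta z_j|\le C|\delta\mu|$. By (14) and the open-loop bound in Lemma 1, the inner product of this signal with each entry of $Z$ is $O_P(\Delta\eta)|\delta\mu|$. Equation (11) then yields
$$
R=S\big[\langle Z^\top,Z\rangle+O_P(\Delta^{1-\rho}\eta)\big]S .
$$
Thus $R$ is invertible with probability tending to one, and comparison with (15) gives $S(I-R^{-1}\mathcal H)S^{-1}=o_P(1)$. The spectral radius of the Jacobian tends to zero in probability. $\square$

**Remark 3.** The uniqueness statement in Theorem 2 of [1] assumes a norm inequality involving the interpolation error and the model bias. Theorem 3 shows that excitation and genericity alone do not make the solution of the estimating equations unique, even when all gains are known to be positive. If the whole residual output is held between samples, the minima above still solve those equations, but we make no claim about attraction.

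## 5. Examples

### 5.1 Exponents for modal models

The table gives the power of $1/\Delta$ in the data length needed for resolution. It also gives the power in the squared error, which is of order $N^{-1}\Delta^{-2\rho}$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Unfactored: data length and squared error | 6 | 10 | 14 | 18 | 22 | 38 |
| Modal: data length | 6 | 8 or 10 | 12 | 14 or 16 | 18 | 30 |
| Modal: squared error | 6 | 8 | 12 | 14 | 18 | 30 |

For odd $K$, the larger value applies exactly when there is a twin. As an example of twins, take weights $(4,1,1)$ at the nodes $(-1,\,2+\mathrm i,\,2-\mathrm i)$. Then $M_4=(6,0,10,0,-10)$. Negating the nodes gives a different system with the same $M_4$, while $m_5$ changes from $-80$ to $80$.

### 5.2 Polygonal and collinear clusters

The source of the gain is visible for a modal cluster with nonzero weights at $z_j=e^{2\pi\mathrm ij/K}$. A first-order perturbation changes $m_k$ by $\alpha_k+k\gamma_k$, where
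$$
\alpha_k=\sum_j\dot w_jz_j^k,\qquad \gamma_k=\sum_jw_j\dot z_jz_j^{k-1}
$$
are $K$-periodic in $k$. The moments of orders $k$ and $k+K$ determine $\alpha_k$ and $\gamma_k$. Real weights give $\alpha_{K-k}=\bar\alpha_k$, so the second moment of each pair is needed only for $k\le K/2$. The Jacobian is therefore already injective at order $\lfloor3K/2\rfloor$.

Genericity cannot be dropped from Theorem 2. Suppose a modal cluster has nonzero weights and distinct collinear nodes $z_j=\alpha+\gamma\tau_j$, with $\tau_j$ real. This happens, for instance, when all damping ratios are exactly equal. The real moments $\sum_jw_j\tau_j^k$, $k\le2K-1$, are local coordinates for $(w,\tau)$. Varying only the last one keeps $M_{2K-2}$ constant, so (9) gives the unfactored lower bound. This agrees with the results for sources on a line [7,8].

## 6. Conclusions

For generic clusters of oscillatory modes and submodels of relative degree one or two, parsimony changes the exponent of the identification problem. Every two parameters saved improve the optimal error by one power of the cluster width. The output-error estimator attains this rate down to the sharp resolution threshold, in open and closed loop. For an odd number of modes, the same constraints can create superexponentially many false minima.

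The results concern fixed $K$ and do not provide an efficient way to find the global minimum. We have also not decided whether twin-free clusters form a set of positive measure when $s\ge2$ is even. Theorem 2 gives the exact threshold in either case.

## Appendix A. Technical Lemmas

**Lemma 1 (Uniform bounds).** *Suppose Assumptions 1, 2 and 4 hold.*

1. *There are random variables $U_N,\Xi_N$ with $\mathbb EU_N^2\le C$ and $\mathbb E\,\Xi_N^2\le C/N$ such that, for every continuous $a$ on $\Gamma$,*
$$
\|X[a]\|\le U_N\|a\|_\Gamma,\qquad|\langle X[a],v\rangle|\le\Xi_N\|a\|_\Gamma .
$$
*In open loop, $\Xi_N$ can be chosen so that the second bound also holds with $H_\lambda(q)v$ in place of $v$, for all $\lambda\in\mathcal D$.*
2. *Under Assumption 3 there is $c>0$ such that, with probability tending to one, $\|X[a]\|\ge c\|a\|_\Gamma$ for all strictly proper rational functions $a$ of degree at most $2K$ with poles in $\mathcal D$.*

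*Proof.* The impulse responses of the filters $H_\zeta$ decay exponentially, uniformly for $\zeta$ on and inside $\Gamma$. Young's inequality gives the first bound, with $U_N^2=\frac CN\sum_{k=0}^{N-1}u(t_k)^2$.

Since $H_\zeta$ is strictly proper, $H_\zeta(q)u(t_k)$ depends only on the external signal and on the noise before $t_k$. The terms of $\langle H_\zeta u,v\rangle$ are thus martingale differences, and
$$
\mathbb E|\langle H_\zeta u,v\rangle|^2=\frac{\sigma^2}N\,\mathbb E\|H_\zeta u\|^2\le\frac CN .
$$
Take $\Xi_N=\frac1{2\pi}\oint_\Gamma|\langle H_\zeta u,v\rangle|\,|\mathrm d\zeta|$.

In open loop, conditioning on $u$ shows that $\langle H_\zeta u,H_{\zeta'}v\rangle$ and $\langle\overline{H_\zeta u},H_{\zeta'}v\rangle$ have second moments at most $C/N$, uniformly on $\Gamma\times\Gamma$. Express $H_\lambda v$ by Cauchy's formula on $\Gamma$. It then suffices to add to $\Xi_N$ a constant times the double integral of the moduli of these two quantities. This proves Statement 1.

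For Statement 2, normalize $\|a\|_\Gamma=1$. Write $a=Q/P$, with $P$ monic of degree $2K$, its roots in $\mathcal D$, and $\deg Q<2K$. The polynomials $P$ form a compact set, and $Q=aP$ is bounded on $\Gamma$. These functions $a$ therefore form a compact subset of $C(\Gamma)$.

Expand $a=\sum_{\lambda,l}c_{\lambda,l}(\zeta-\lambda)^{-l-1}$. Then $X[a]=F_a(q)u$, where
$$
F_a=\frac{F_a^+-\overline{F_a^+}}{2\mathrm i},\qquad F_a^+=\sum_{\lambda,l}\frac{c_{\lambda,l}}{l!}\,\partial_\lambda^lH_\lambda ,
$$
and the bar conjugates coefficients. The function $\partial_\lambda^lH_\lambda$ is strictly proper, and its only pole is $e^{\lambda h}$, of order exactly $l+1$. By Assumption 4, these poles are distinct for distinct $\lambda$ and lie in the open upper half-plane. They cannot cancel each other or their conjugates.

Hence $F_a$ is nonzero and strictly proper, of degree at most $4K$, and it has at most $4K-1$ zeros. Assumption 3 gives $\int|F_a|^2\,\mathrm d\Phi>0$. By continuity and compactness, this integral has a positive lower bound independent of $a$.

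Finally, the impulse responses of the $F_a$ decay exponentially, uniformly in $a$. Truncating them after $n$ terms changes $\|F_au\|$ by at most $C\gamma^nU_N$ and $(\int|F_a|^2\,\mathrm d\Phi)^{1/2}$ by at most $C\gamma^n$, for some $\gamma<1$. For fixed $n$, Assumption 3 gives convergence of the truncated quadratic forms, uniformly in $a$. Thus $\|F_au\|^2\to\int|F_a|^2\,\mathrm d\Phi$ in probability, uniformly in $a$, and Statement 2 follows. $\square$

The next construction separates scales, in the spirit of Viro's method for producing real solutions of polynomial systems [15].

**Lemma 2 (Many twins).** *For the modal structure with $K=2L+1$, there are at least $\prod_{l=1}^L(3l-1)$ points of $\Theta$, no two related by a permutation, at which $M_{3L+1}$ has the same value and an invertible Jacobian. At least $(L+1)!$ of them have positive weights.*

*Proof.* We first solve a two-mode problem. For $n\ge2$, consider
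$$
\nu_1\xi_1^k+\nu_2\xi_2^k=c_k\quad(k=n,n+1,n+2),\qquad(c_n,c_{n+1},c_{n+2})=(1,0,-1), \tag{A.1}
$$
with $\nu_j\in\mathbb R$ and $\xi_j\in\mathbb C$. For $b=0,\dots,n$, set
$$
\phi=\frac{(2b+1)\pi}{2(n+1)},\qquad\xi_1=\bar\xi_2=e^{\mathrm i\phi},\qquad\nu_1=\nu_2=\frac{(-1)^b}{2\sin\phi}.
$$
At $k=n+1+r$, the left side of (A.1) is $-\sin(r\phi)/\sin\phi$. These are therefore $n+1$ solutions, distinct up to permutation.

To test the Jacobian, suppose that $f(z)=z^n(f_0+f_1z+f_2z^2)$ annihilates its range. As in (5)–(6), this means $f'(\xi_j)=0$ and $\operatorname{Re}f(\xi_j)=0$ for $j=1,2$. The first condition gives
$$
f'(z)=\alpha z^{n-1}(z^2-2z\cos\phi+1)
$$
for some $\alpha\in\mathbb C$. Integrating and using $\xi_1^{n+1}=(-1)^b\mathrm i$, we find $f(\xi_1)=\alpha F$ and $f(\xi_2)=\alpha\bar F$, where
$$
F=\frac{2(-1)^b}{n(n+2)}\Big(\sin\phi+\mathrm i\,\frac{\cos\phi}{n+1}\Big).
$$
If $\phi\ne\pi/2$, the real and imaginary parts of $F$ are both nonzero. Then $\operatorname{Re}(\alpha F)=\operatorname{Re}(\alpha\bar F)=0$ forces $\alpha=0$. The Jacobian is thus invertible whenever $b\ne n/2$.

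For $n=3l-1$, this gives at least $3l-1$ solutions with invertible Jacobian. Those with even $b$ have positive weights. There are $2$ of these for $l=1$, there are $3$ for $l=2$, and there are at least $\lfloor n/2\rfloor\ge l+1$ for $l\ge3$.

We now use induction on $L$. For $L=0$, take $(w,z)=(1,0)$. For $L\ge1$, put $n=3L-1$, and let $(\mu_0,\dots,\mu_{n-1})$ be the common moments of the points already constructed with $K-2$ modes. To a variable parameter $\theta$ with $K-2$ modes, append two modes with weights $\varepsilon^{2n-1}\nu_j$ and nodes $\varepsilon^{-2}\xi_j$. Require the total moment vector $M_{n+2}$ to equal
$$
(\mu_0,\dots,\mu_{n-1},\ \varepsilon^{-1},\ 0,\ -\varepsilon^{-5}).
$$
For $\varepsilon>0$, this is equivalent to
$$
\begin{aligned}
m_k(\theta)+\varepsilon^{2n-1-2k}\big(\nu_1\xi_1^k+\nu_2\xi_2^k\big)&=\mu_k&&(0\le k<n),\\
\varepsilon^{2k-2n+1}m_k(\theta)+\nu_1\xi_1^k+\nu_2\xi_2^k&=c_k&&(n\le k\le n+2).
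\end{aligned}
$$
All powers of $\varepsilon$ here are positive. At $\varepsilon=0$, the system splits into the previous moment problem and (A.1).

By the implicit function theorem, every pair of solutions with invertible Jacobians continues to a solution with invertible Jacobian for small $\varepsilon>0$, and the weights keep their signs. The two new nodes are distinguished from the others by their large modulus, so different pairs give points that are not related by a permutation. The total count is multiplied by at least $3L-1$, and the positive count by at least $L+1$. Since $n+2=3L+1$, the induction is complete. $\square$
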